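# Fibering and Torsion Obstructions to Feedback Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of driftless control systems with an integrable constraint, Kvalheim's homology condition says only that an orientable target manifold has zero Euler characteristic. In this class, a target of dimension at least six is shown to be stabilizable exactly when all large cyclic covers determined by the constraint fiber over the circle in the constraint's cohomology class. Whitehead torsion then yields two systems that are homotopy equivalent through trajectory-preserving maps, of which only one is stabilizable.

## 1 Introduction

Let
$$\dot x=f(x,u)\tag{1}$$
be a control system on a smooth manifold $X$. A compact set $A\subset X$ is **stabilizable** if some continuous time-invariant feedback makes it asymptotically stable (§3).

Topological tests for stabilizability go back to Brockett [1], who treated a point in $\mathbb R^n$. Coron [2] strengthened his test to a statement about homology, and Mansouri [3] extended it to submanifolds of $\mathbb R^n$. For compact subsets of manifolds, Kvalheim and Koditschek [4] obtained the **adversary condition**, which is necessary when $\chi(A)\neq0$. Kvalheim [5] obtained the **homology condition**, which is always necessary.

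Kvalheim then proved that the second condition implies the first when the controls form a vector bundle, $X$ is orientable, and $\chi(A)\ne0$ [6, Thm 4]. More recently, Jongeneel, Scolamiero and Johansson [7] extended this comparison to fiber bundles by modifying the adversary condition, and Christopherson and Jafari [8] proposed a refinement of Coron's condition in Čech cohomology.

The homology condition is not sufficient, since it ignores where trajectories go: the origin satisfies it for $\dot x=x$ on $\mathbb R^2$. One might hope to close the gap with more homotopy theory, such as finer invariants of $f$ or the homotopy types of the reachable sets. This paper computes the gap for one class of systems and shows that it depends on more than homotopy type.

Let $Z$ be a closed connected smooth $d$-manifold. Let $\beta$ be a **primitive** form on $Z$, meaning a closed $1$-form whose group of periods is $\mathbb Z$. The systems are
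$$\dot z=u,\qquad \dot y=-\beta(u)\,y,\qquad X=Z\times\mathbb R,\qquad A=Z\times\{0\}.\tag{2}$$
Their velocities lie in a corank-one distribution with a transverse vector field, as in [6, Ex. 1, 2]. Every state can be driven toward $A$ by going repeatedly around a loop of positive period.

Write $Z_k$ for the $k$-fold cyclic cover determined by $\beta$. Say that $Z_k$ **fibers** if the pullback of $\beta$ is cohomologous to a nowhere-zero form. The following equivalences are proved.

- For orientable $Z$, the homology condition holds if and only if $\chi(Z)=0$ (Proposition 1).
- For $d\ge6$, $A$ is stabilizable if and only if $Z_k$ fibers for all large $k$ (Theorem 2). Theorem 1 gives a geometric criterion valid in every dimension.
- $A$ is exponentially stabilizable if and only if $Z$ itself fibers (Theorem 3).

The main result is Theorem 5. It gives two forms on one $6$-manifold whose systems (2) are homotopy equivalent through maps preserving trajectories and the target. The first system is globally stabilizable, but not exponentially. The second is not stabilizable, although time-periodic feedback stabilizes it globally and exponentially. Thus no condition invariant under this kind of homotopy equivalence is both necessary and sufficient.

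The systems (2) are not controllable. For orientable $Z$ with $d=3$, however, the obstruction persists under a drift that makes each side of $A$ controllable, and it detects fibered knots (Theorem 4, Example 1). For $d=5$ there is an obstruction from Seiberg–Witten theory (Example 2). The obstructions for (2) also occur at equilibria in $\mathbb R^n$ that satisfy both conditions of [6] (Theorem 6).

The topological tools are classical. Obstructions to fibering over the circle are due to Stallings [9], Farrell [10] and Siebenmann [11], and the invariant in Theorem 2 is modeled on the last of Farrell's. The use of Nil groups follows Farrell and Hsiang [12], and related torsion obstructions for neighborhoods of strata appear in [13]. Theorem 3 adapts Schwartzman's cross-section argument [14]. The rescaling in the proof of Theorem 1 is an Alexander-type trick, which Kvalheim [15] has applied to Lyapunov functions. What is new is the exact criterion for stabilizability and the resulting examples.

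Background is collected in §2 and the control-theoretic definitions in §3. The criteria are proved in §4, the main result in §5, and the version for equilibria in §6.

## 2 Preliminaries

A continuous vector field is **uniquely integrable** if its maximal trajectories are unique. Suppose that a compact invariant set $A$ is asymptotically stable for such a field $F$, with basin $B$. Then there is a smooth **Lyapunov function** $V\colon B\to[0,\infty)$ with compact sublevel sets, $V^{-1}(0)=A$, and $dV\cdot F<0$ off $A$ [16, 17].

A smooth section of a vector bundle over $Z\times\mathbb R$, given only for $y>0$, can be **flattened**: for a suitable smooth $\rho(y)>0$, its product with $\rho$ extends smoothly by zero. One takes $\rho=\sum c_j\chi_j$, where $\chi_j$ is a compactly supported partition of unity and the $c_j>0$ decrease fast enough. The same applies on $\mathbb R^n\setminus\{0\}$ with $y=\|x\|$.

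Let $p\colon\bar Z\to Z$ be the infinite cyclic cover determined by $\beta$. Then $p^*\beta=dh$ for a proper function $h$, and a generator $\sigma$ of the deck group satisfies $h\circ\sigma=h+1$. Thus $Z_k=\bar Z/\sigma^k$.

A **cut** is a closed hypersurface $N\subset\bar Z$ dividing $\bar Z$ into closed domains $N^-$ and $N^+$ with common boundary $N$, such that $h$ is bounded above on $N^-$ and below on $N^+$. Write $N<N'$ if $N'^+\subset\operatorname{int}N^+$, and then let $[N,N']$ be the compact cobordism between them. Isotopies of cuts extend to compactly supported isotopies of $\bar Z$.

A cut is a **slice** if $N^+$ and $N^-$ are both collars $N\times[0,\infty)$. Equivalently, it is the zero set of a submersion $g\colon\bar Z\to\mathbb R$ with $g\to\pm\infty$ as $h\to\pm\infty$. The cover $Z_k$ fibers exactly when some submersion satisfies $g\circ\sigma^k=g+k$. Hence
$$Z_k\text{ fibers}\iff[N,\sigma^kN]\text{ is a product for some cut }N<\sigma^kN,\tag{3}$$
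and any such cut is a slice.

The Whitehead group $\operatorname{Wh}(Y)=\operatorname{Wh}(\pi_1Y)$ of a connected space does not depend on a base point. The following facts will be used. In them, $N$ is a closed connected smooth manifold of dimension at least five.

**(W1)** Every element of $\operatorname{Wh}(N)$ is the torsion of an h-cobordism based on $N$. Such an h-cobordism is a product if and only if its torsion vanishes [18].

**(W2)** Torsion is additive under composition of homotopy equivalences and concatenation of h-cobordisms. It obeys the inclusion–exclusion formula for unions [19]. The torsion of a finite cover is obtained by restriction of scalars.

**(W3)** An orientable h-cobordism on $N$ with torsion $\tau$ has torsion $(-1)^{\dim N}\bar\tau$ when read from its other end. The bar denotes conjugate transposition, with group elements inverted [18].

**(W4)** An infinite concatenation of h-cobordisms starting at $N$ is a collar $N\times[0,\infty)$. This is Stallings' swindle: insert a cancelling pair of h-cobordisms at each seam and regroup into products using (W1).

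**(W5)** The group $\operatorname{Wh}(\pi\times\langle t\rangle)$ contains the direct sum $\mathrm{Nil}^+\oplus\mathrm{Nil}^-$ of two copies of $NK_1(\mathbb Z\pi)$. Here $\mathrm{Nil}^\pm$ consists of the classes of the matrices $I-at^{\pm1}$ with $a$ nilpotent over $\mathbb Z\pi$ [20, Ch. XII]. For $\pi=\mathbb Z/4\times\mathbb Z$, one has $NK_1(\mathbb Z\pi)\ne0$ [21, 22].

## 3 Control Systems and Their Homotopy Theory

As in [6], a **control system** is a continuous fiber-preserving map $f\colon U\to TX$, where $U$ is a space over $X$. A **feedback law** is a continuous section $u$ of $U$ with $f\circ u$ uniquely integrable. It **stabilizes** $A$ if $A$ is invariant and asymptotically stable for $f\circ u$.

For (2), $U=TZ\times\mathbb R$ is a vector bundle, and $f$ maps it isomorphically onto $\mathcal D=\ker(dy+y\beta)$. A feedback law stabilizes $A$ **exponentially** if, for some $C,c>0$, one has $|y(t)|\le Ce^{-ct}|y(0)|$ for all $t\geq0$ whenever $|y(0)|$ is small enough.

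Fix a uniquely integrable vector field $G$ for which $A$ is asymptotically stable. For (2), take $G=-y\,\partial_y$. Let $\Sigma_Y$ denote the part of $U\setminus f^{-1}(0)$ over $Y\subset X$. The homology condition requires
$$G_*H_\bullet(O\setminus A)\subset f_*H_\bullet(\Sigma_{O\setminus A})\quad\text{in }H_\bullet(T(O\setminus A)\setminus0)$$
for all small neighborhoods $O$ of $A$. The adversary condition requires that, over each neighborhood of $A$, every sufficiently small continuous vector field meet the image of $f$.

Kvalheim's homotopy theorem [6, Thm 2] shows that the following condition is necessary for stabilizability. It implies the homology condition, as well as the variants using other coefficients or homotopy groups.

**Homotopy condition.** For some feedback law $u$ and some neighborhood $O$ of $A$, the fields $f\circ u$ and $G$ are homotopic through nowhere-zero vector fields on $O\setminus A$.

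**Proposition 1.** *For (2) with $Z$ orientable, the homotopy condition and the homology condition are each equivalent to $\chi(Z)=0$.*

*Proof.* If $\chi(Z)=0$, take $u=v(z)$ with $v$ a smooth nowhere-zero vector field. For $s<1$, the $Z$-component of $(1-s)f\circ u+sG$ never vanishes. So the homotopy condition holds, and with it the homology condition.

Conversely, the fields $\varepsilon\partial_y$ show that the adversary condition fails. By [6, Thm 4], quoted in §1, the homology condition then forces $\chi(Z)=0$. ∎

The next notion takes trajectories into account. A **simulation** between driftless systems with targets $A$ and $A'$ is a smooth map $\Phi\colon X\to X'$ such that
$$\Phi^{-1}(A')=A,\qquad d\Phi(f(U))\subset f'(U').$$
Two simulations are **homotopic** if they are joined by a smooth family of simulations $\Phi_t$ with $\partial_t\Phi_t\in f'(U')$. Two systems are **homotopy equivalent** if there are simulations in both directions whose composites are homotopic to the identities. Such simulations restrict to homotopy equivalences of the targets and of their complements. They also put the reachable sets in bijection, and for (2) they restrict to homotopy equivalences of the corresponding leaves of $\mathcal D$.

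**Lemma 1.** *If $\eta\colon Z\to Z'$ is a homotopy equivalence with $\eta^*[\beta']=[\beta]$, then the corresponding systems (2) are homotopy equivalent.*

*Proof.* Take $\eta$ smooth and write $\eta^*\beta'=\beta+dk$. Then
$$\Phi_{\eta,k}(z,y)=(\eta(z),e^{-k(z)}y)$$
is a simulation, and composites of such maps have the same form. By Cartan's formula, a smooth homotopy $\eta_t$ of $\eta$ lifts to the homotopy of simulations $\Phi_{\eta_t,k_t}$, where $k_t=k+\int_0^t\beta'(\partial_s\eta_s)\,ds$.

Lift a smooth homotopy inverse of $\eta$ in the same way. Both composites are then homotopic to maps $(z,y)\mapsto(z,cy)$ with constant $c>0$, and these are invertible simulations. Thus $\Phi_{\eta,k}$ has a left and a right homotopy inverse, which necessarily agree up to homotopy. ∎

Put $X_+=Z\times(0,\infty)$. The map
$$q\colon\bar Z\times\mathbb R\to X_+,\qquad q(\bar z,s)=\big(p(\bar z),e^{\,s-h(\bar z)}\big)\tag{4}$$
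is a covering whose deck group is generated by $(\bar z,s)\mapsto(\sigma\bar z,s+1)$. In these coordinates (2) reads $\dot{\bar z}=u$, $\dot s=0$.

## 4 Necessary and Sufficient Conditions for Feedback Stabilizability

**Slice condition.** Some slice $N\subset\bar Z$ is isotopic to its translate $\sigma N$.

**Theorem 1.** *For (2), $A$ is stabilizable if and only if the slice condition holds. In that case a smooth feedback law stabilizes $A$ globally, and $Z_k$ fibers for all large $k$.*

*Proof.* Suppose that $A$ is stabilizable. Let $V$ be a Lyapunov function and $S=V^{-1}([0,1])$. The closed-loop field lies in $\mathcal D$, so $dV|_{\mathcal D}\neq0$ on $S\setminus A$. Put
$$N_s^+=\{\bar z:q(\bar z,s)\in S\}.$$
Since $S$ is a compact neighborhood of $A$, there is a constant $C$ with
$$\{h\ge s+C\}\subset N_s^+\subset\{h\ge s-C\}.$$
The function $V\circ q(\cdot,s)\colon N_s^+\to(0,1]$ is a proper submersion. Hence its level set $N_s$ at $1$ is a cut, and $N_s^+$ is a collar. The projection of $\{(\bar z,s):\bar z\in N_s\}$ to $s$ is also a proper submersion, so the $N_s$ form an isotopy. By (4), $N_{s+1}=\sigma N_s$.

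Let $N=N_0$ and $k>2C$, so that $N<\sigma^kN$. A compactly supported diffeomorphism of $\bar Z$ carries $N$ to $\sigma^kN$. Choose a level $N'$ of the collar $\sigma^kN^+$ above its support. The diffeomorphism then carries $[N,N']$ onto the product $[\sigma^kN,N']$. But $[N,N']$ is obtained by attaching that product to $[N,\sigma^kN]$, so it is also diffeomorphic to $[N,\sigma^kN]$. Therefore $[N,\sigma^kN]$ is a product. By (3), $Z_k$ fibers and $N$ is a slice, so the slice condition holds.

Conversely, let a slice $N$ be isotopic to $\sigma N$. Identify $\bar Z$ with $N\times\mathbb R$, and put $g_0(x,t)=t$ and $g_1=g_0\circ\sigma^{-1}$. The first step is to join $g_0$ to $g_1$ by a smooth path of submersions that is proper as a map on $\bar Z\times[0,1]$.

Precomposing with a compactly supported isotopy joins $g_1$ to a proper submersion $g$ with zero set $N$. Write $g(x,t)=t\,b(x,t)$, with $b$ smooth and positive, and define
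$$g^\varepsilon(x,t)=t\,b(x,\varepsilon t),\qquad0\le\varepsilon\le1.$$
For $\varepsilon>0$ this equals $g(x,\varepsilon t)/\varepsilon$, and for $\varepsilon=0$ it equals $t\,b(x,0)$. Each is a submersion.

To check properness, fix $L$ and choose $R$ such that $|g|>L$ when $|t|\ge R$. If $|g^\varepsilon(x,t)|\le L$, then $|\varepsilon t|<R$, and so $|t|\le L/\min_{N\times[-R,R]}b$. Linear interpolation from $t\,b(x,0)$ to $t$ completes the path.

Call this path $g_s$, make it constant near $s=0,1$, and extend it by $g_{s+1}=g_s\circ\sigma^{-1}$. By (4), $g_s(\bar z)$ descends to a smooth function $W$ on $X_+$ with $dW|_{\mathcal D}\neq0$. Properness gives $W\to+\infty$ as $y\to0$ and $W\to-\infty$ as $y\to\infty$, uniformly in $z$.

Choose a smooth section $w$ of $U$ over $X_+$ with $dW\cdot f(w)>0$, and flatten it to get the smooth feedback law $u(z,y)=\rho(|y|)\,w(z,|y|)$. The sets $A\cup\{W(z,|y|)\ge c\}$ are compact, form a neighborhood basis of $A$, and exhaust $X$. Since $W(z,|y|)$ has positive derivative along the closed-loop field off $A$, the set $A$ is globally asymptotically stable. ∎

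In high dimensions the slice condition is algebraic. If $N<N'$ are slices, then $\bar Z$ deformation retracts onto each of $N$, $N'$ and $[N,N']$. So $[N,N']$ is an h-cobordism. Let $\delta(N,N')\in\operatorname{Wh}(\bar Z)$ be its torsion. For arbitrary slices put $\delta(N,N')=\delta(N,N'')-\delta(N',N'')$, where $N''$ is any slice above both.

By (W2) this is well defined, and all slices satisfy
$$\delta(N,N'')=\delta(N,N')+\delta(N',N''),\qquad\delta(\sigma N,\sigma N')=\sigma_*\delta(N,N').\tag{5}$$
In particular,
$$\delta(N',\sigma N')=\delta(N,\sigma N)-(1-\sigma_*)\,\delta(N,N').\tag{6}$$
Thus, if a slice exists, the class
$$o(Z,\beta)=[\delta(N,\sigma N)]\in\operatorname{Wh}(\bar Z)/(1-\sigma_*)\operatorname{Wh}(\bar Z)$$
is independent of $N$.

**Theorem 2.** *For (2) with $d\ge6$, the following are equivalent.*

1. *$A$ is stabilizable.*
2. *$Z_k$ fibers for all large $k$.*
3. *$Z_k$ and $Z_l$ fiber for some coprime $k$ and $l$.*
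4. *$\bar Z$ has a slice and $o(Z,\beta)=0$.*

*Proof.* Theorem 1 gives 1⇒2, and 2⇒3 is immediate. If $Z_k$ fibers, then (3) gives a slice with $\delta(N,\sigma^kN)=0$. By (5), the class of this element is $k\,o(Z,\beta)$. Hence 3⇒4.

Assume 4, and write $\delta(N,\sigma N)=(1-\sigma_*)\xi$. By (W1), $N\times[0,1]\subset\bar Z$ splits along a cut $N'$ into h-cobordisms with torsions $\xi$ and $-\xi$. By (W4), $N'$ is a slice, and (6) gives $\delta(N',\sigma N')=0$.

Let $N''$ be a level of the collar $N'^+$ lying above $\sigma N'$. Then $[N',N'']$ is a product. By (5), $[\sigma N',N'']$ has zero torsion, so it is a product too. Therefore $N'$ and $\sigma N'$ are both isotopic to $N''$, and Theorem 1 gives 1. ∎

**Theorem 3.** *For (2), $A$ is exponentially stabilizable if and only if $Z$ fibers.*

*Proof.* Suppose that $\beta=\omega+dk$ with $\omega$ nowhere zero. Choose a smooth vector field $v$ with $\omega(v)=1$. Under $u=v(z)$, the quantity $e^{k(z)}y$ decays like $e^{-t}$.

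Conversely, let $u$ stabilize $A$ exponentially. There is $t_0>0$ such that
$$\int_0^{t_0}\beta(\dot z)\,dt=\log\frac{y(0)}{y(t_0)}\ge2$$
whenever $y(0)>0$ is small. By continuous dependence on initial conditions, the integral is at least $2$ along every trajectory of $u(\cdot,0)$. By the Arzelà–Ascoli theorem, it is at least $1$ along every trajectory of a sufficiently close smooth vector field $v$.

Let $\varphi_t$ be the flow of $v$. The closed form $\omega=t_0^{-1}\int_0^{t_0}\varphi_t^*\beta\,dt$ is cohomologous to $\beta$ and satisfies $\omega(v)\ge1/t_0$. ∎

Time-periodic feedback needs no isotopy from $N$ to $\sigma N$.

**Proposition 2.** *Suppose that some slice satisfies $N<\sigma N$. Then there are a smooth $1$-periodic feedback $u=v(t,z)$ and a constant $C$ such that every solution of (2) satisfies $|y(t)|\le Ce^{-(t-t_0)}|y(t_0)|$ for $t\ge t_0$.*

*Proof.* The map $p$ embeds both $N$ and the interior $O$ of $[N,\sigma N]$ in $Z$. Take close parallel copies $N_0<N<N_1$ with $N_1<\sigma N_0$. A first isotopy of $Z$, supported near $p(N)$, lifts to one carrying $N_0$ to $N_1$.

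Since $N^+$ is a collar, a compactly supported isotopy of $\operatorname{int}N^+$ carries $N_1$ above $\sigma N$. Since $\sigma N^+$ is a collar, there is a diffeomorphism $\operatorname{int}N^+\to O$ that is the identity below $\sigma N_0$. Conjugating gives a compactly supported isotopy of $O$, hence a second isotopy of $Z$, that carries $N_1$ above $\sigma N_0$.

Perform the two isotopies successively and smoothly during each unit of time, and let $v$ generate this motion. The lifted time-one map commutes with $\sigma$ and sends $N_0^+$ into $\sigma N_0^+$. Hence $h(\bar z(t))-h(\bar z(t_0))\ge t-t_0-\log C$ for some $C$, which is the required estimate. ∎

In dimension three the criterion simplifies and is unaffected by a drift.

**Theorem 4.** *Let $Z$ be orientable with $d=3$, let $\lambda\ge0$, and consider*
$$\dot z=u,\qquad\dot y=(\lambda-\beta(u))\,y.\tag{7}$$
*The homotopy condition holds. If $\lambda>0$, any state off $A$ can be steered to any other on the same side of $A$. The set $A$ is stabilizable if and only if $Z$ fibers.*

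*Proof.* Since $\chi(Z)=0$, the proof of Proposition 1 gives the homotopy condition. In the coordinates (4), the system reads $\dot{\bar z}=u$, $\dot s=\lambda$. Every state of $X_+$ has lifts with arbitrarily large $s$, and $\bar Z$ is connected. Together with the symmetry $y\mapsto-y$, this proves the steering claim. If $Z$ fibers, then $u=(\lambda+1)v$ is stabilizing, with $v$ as in the first part of the proof of Theorem 3.

Now suppose that $A$ is stabilizable. By Stallings' theorem [9] and the Poincaré conjecture [23], a closed orientable $3$-manifold fibers in a primitive class if the corresponding infinite cyclic cover has finitely generated fundamental group. So it suffices to show that $\pi_1\bar Z$ is finitely generated.

Let $V$ be a Lyapunov function and $S=V^{-1}([0,1])$. By approximation, take the feedback smooth and bounded on $S\setminus A$, with $V$ still having negative derivative. For initial states in a compact subset of $S\cap X_+$, the quantity
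$$h(\bar z(t))-h(\bar z(0))=\lambda t+\log\big(y(0)/y(t)\big)$$
is uniformly bounded below for $t\ge0$ and tends uniformly to $+\infty$. This will be used twice.

First, flowing $Z\times\{y_0\}$ for a small $y_0>0$ gives a homotopy $H_t\colon\bar Z\to\bar Z$ with $H_0=\mathrm{id}$ and $h\circ H_t-h\ge-C$, such that $h\circ H_t-h\to\infty$ uniformly.

Second, let $N=h^{-1}(a)$ for a large regular value $a$. The lifted flow carries $N\times\{0\}$ into $\bar Z\times\{\lambda t\}$, so it gives an isotopy $N_t$ of $N$. On $N_t$, the function $h$ is bounded below and tends uniformly to $+\infty$.

Fix a base point $b$ with $h(b)<\inf_t\min_{N_t}h$. Any loop at $b$ is homotopic to a loop $\gamma$ in $\{h\ge h(b)-C\}$: apply $H_t$ for large $t$ and conjugate by the track of $b$. Choose $t$ such that $N_t$ misses $\gamma$. Extend the isotopy of $N$ up to time $t$ to an ambient isotopy supported in $\{h>h(b)\}$, with final map $\psi$. Then $\psi^{-1}\gamma$ is homotopic to $\gamma$ relative to $b$ and misses $N$, so it lies in the fixed compact set $\{h(b)-C\le h\le a\}$. Thus $\pi_1\bar Z$ is finitely generated. ∎

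**Example 1.** Let $Z$ be obtained by zero-framed surgery on a knot in $\mathbb S^3$, and let $\beta$ represent a generator of $H^1(Z;\mathbb Z)$. Gabai [24] proved that $Z$ fibers if and only if the knot is fibered. So (7) is stabilizable for the trefoil and figure-eight knots, but not for the knot $5_2$.

**Example 2.** Smooth h-cobordisms between two closed simply connected $4$-manifolds are classified, relative to the boundary, by the isometries of their intersection forms [25]. Let $P$ be the h-cobordism from the K3 surface to itself that induces $-\mathrm{id}$. Glue its ends to get an orientable $5$-manifold $Z$, with $\beta$ dual to the seam. Since $P\cup P$ is a product, the seam lifts to a slice $N<\sigma N$. Hence the homotopy condition holds for (2), and Proposition 2 applies.

Nevertheless, $A$ is not stabilizable. Otherwise Theorem 1 would make $Z_k$ fiber for some odd $k$. The fiber would be a homotopy K3 surface, and the monodromy would be an orientation-preserving diffeomorphism acting as $-\mathrm{id}$ on $H^2$. This diffeomorphism preserves the spin$^c$ structure with $c_1=0$. Since $b^+=3$, it reverses the homology orientation. So the Seiberg–Witten invariant of that structure equals its own negative. But Morgan and Szabó [26] proved that this invariant is odd on every homotopy K3 surface. (For K3 itself, this way of excluding $-\mathrm{id}$ goes back to Donaldson [27].)

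## 5 Stabilizability Is Not a Homotopy Invariant

The following standard fact will be used to rule out exponential stabilization.

**Lemma 2.** *Let $\eta\colon Z\to M\times\mathbb S^1$ be a homotopy equivalence of closed connected smooth manifolds, and let $[\beta]$ be the pullback of the generator of $H^1(\mathbb S^1)$. If $Z$ fibers, then $\eta$ has zero Whitehead torsion.*

*Proof.* After a homotopy, the second component of $\eta$ is the bundle projection. By the five lemma, $\eta$ is then a homotopy equivalence on each fiber. Divide the circle into two arcs. By (W2), the torsion of $\eta$ is the sum of its torsions over the arcs minus the sum of its torsions over the two endpoints. Both bundles are products over each arc, so the torsion over an arc equals that over either endpoint. The four terms cancel. ∎

**Theorem 5.** *There is a closed orientable smooth $6$-manifold $Z$ with primitive forms $\beta_1,\beta_2$ whose systems (2) have the following properties.*

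1. *They are homotopy equivalent, and both satisfy the homotopy condition.*
2. *For $\beta_1$, a smooth feedback law stabilizes $A$ globally, but no feedback law stabilizes $A$ exponentially.*
3. *For $\beta_2$, no feedback law stabilizes $A$, but a smooth time-periodic feedback stabilizes $A$ globally and exponentially.*

*Proof.* Let $L=L(4,1)\times\mathbb S^1$, where $L(4,1)$ is the lens space, so that $\pi=\pi_1L=\mathbb Z/4\times\mathbb Z$. Let $Y=L\times\mathbb S^1$, a $5$-manifold with fundamental group $\pi\times\langle t\rangle$. By (W5), there is a nilpotent matrix $a$ over $\mathbb Z\pi$ with
$$0\ne\nu=[I-at]\in\operatorname{Wh}(Y).$$

Let $P$ be an h-cobordism on $Y$ with torsion $\nu$. Gluing two copies of $P$ along their far ends gives an h-cobordism $Q$ from $Y$ to $Y$. By (W2) and (W3), its torsion is
$$\mu=\nu-\bar\nu.$$
This is nonzero, because $\nu\in\mathrm{Nil}^+$ and $\bar\nu\in\mathrm{Nil}^-$. Glue the ends of $Q$ by the identity to obtain $Z$, the double of $P$.

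A retraction $P\to Y$, used on both copies of $P$, gives a map $Q\to Y$ that is the identity on each end. Together with a function $Q\to[0,1]$ equal to $0$ and $1$ on the two ends, it defines a homotopy equivalence $Q\to Y\times[0,1]$ with torsion $-\mu$. Gluing yields a homotopy equivalence
$$\eta\colon Z\to Y\times\mathbb S^1=L\times\mathbb S^1\times\mathbb S^1 .$$
By (W2), its torsion is the image of $-\mu$ under the split injection $\operatorname{Wh}(Y)\to\operatorname{Wh}(Y\times\mathbb S^1)$. Hence
$$\tau(\eta)\neq0.\tag{8}$$
Let $\beta_1$ and $\beta_2$ represent the pullbacks of the generators of the last two circle factors, in that order.

Exchanging these factors and conjugating by $\eta$ gives a homotopy self-equivalence of $Z$ that exchanges $[\beta_1]$ and $[\beta_2]$. Also $\chi(Z)=0$. So Lemma 1 and Proposition 1 give the first assertion.

For $\beta_1$, the cover $Z_k$ is the double of the cover $P_k$ of $P$ with fundamental group $\pi\times\langle t^k\rangle$. Restrict scalars using the basis $1,t,\dots,t^{k-1}$. Then $I-at$ becomes
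$$\begin{pmatrix}I&&&-at^k\\-a&I&&\\&\ddots&\ddots&\\&&-a&I\end{pmatrix},$$
which elementary block operations reduce to $\operatorname{diag}(I,\dots,I,I-a^kt^k)$.

For large $k$ one has $a^k=0$. Then $P_k$ is a product by (W1), and $Z_k$ is diffeomorphic to $L(4,1)\times(\mathbb S^1)^3$. Every nonzero real class of degree one on this manifold has a nowhere-zero representative, so $Z_k$ fibers. By Theorems 2 and 1, a smooth feedback law stabilizes $A$ globally. On the other hand, (8) and Lemma 2 show that $Z$ does not fiber. Theorem 3 completes the proof of the second assertion.

For $\beta_2$, the cover $\bar Z$ is a bi-infinite chain of copies of $Q$. By (W4), a seam $N\cong Y$ is a slice, and $[N,\sigma N]=Q$. Since $\pi_1Z$ is abelian, $\sigma_*$ is the identity on $\operatorname{Wh}(\bar Z)=\operatorname{Wh}(Y)$. Thus $o(Z,\beta_2)=\mu\neq0$, and $A$ is not stabilizable by Theorem 2. Finally, $N<\sigma N$, so Proposition 2 supplies the time-periodic feedback. ∎

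**Remark 1.** These two systems also agree in the homotopy data used in [6]. They have the same $X$, $A$, $U$ and $f^{-1}(0)$. Interpolating linearly from $\beta_1$ to $\beta_2$ gives a fiberwise homotopy between their maps $U\setminus f^{-1}(0)\to TX\setminus0$. Moreover, by Lemma 1 and Theorem 3, both are homotopy equivalent to an exponentially stabilizable system with target $Y\times\mathbb S^1$.

## 6 Equilibria

The targets in the examples above have zero Euler characteristic. The next result transfers the stabilizability criteria, though not the homotopy equivalence of Theorem 5, to the setting of Brockett and Coron.

**Theorem 6.** *Suppose that $\chi(Z)=0$ and that $Z$ is embedded in $\mathbb S^{n-1}$ with positive codimension. There is a smooth system $\dot x=\sum_{i=1}^mu_iF_i(x)$ on $\mathbb R^n$ for which the origin satisfies the adversary and homotopy conditions, and for which the origin is stabilizable if and only if $A$ is stabilizable for (2).*

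*Proof.* In polar coordinates with $y=\|x\|$, the manifold $X_+$ is a cone in $\mathbb R^n\setminus\{0\}$. Let $\mathcal M$ be the module of smooth vector fields on $\mathbb R^n\setminus\{0\}$ that lie in $\mathcal D$ along $X_+$.

In a chart $(z,w)$ of the sphere with $Z=\{w=0\}$, this module is generated by the fields $\partial_{z_i}-\beta(\partial_{z_i})y\,\partial_y$ and the products of the $w_j$ with coordinate fields. A finite partition of unity on the sphere gives finitely many global generators. Flatten them to obtain the $F_i$. They span $\mathbb R^n$ at every point off $X_+\cup\{0\}$, so the adversary condition holds.

If the origin is stabilizable, restrict a Lyapunov function to $X_+$. The first half of the proof of Theorem 1 applies unchanged and gives the slice condition. So $A$ is stabilizable.

The remaining claims use the following extension of a smooth section $E$ of $\mathcal D|_{X_+}$. Identify a tube around $Z$ in the sphere with the set $\{r<3\}$ in its normal bundle, where $r$ is the fiber norm. Let $R$ be the fiberwise Euler field. A metric connection lifts $E$ to a field $E'$ over the tube that projects to $E$ and preserves $r$.

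Choose smooth functions $a,b,c\ge0$ of $r$, constant near $0$, such that:

- $a(0)=1$, and $a=0$ for $r\ge1$;
- $b>0$ for $r\le2$, and $b=0$ for $r\ge5/2$;
- $c=0$ for $r\le1$, and $c=1$ for $r\ge2$.

Then
$$\hat E=aE'+bR-c\,y\,\partial_y,$$
extended by $-y\,\partial_y$ outside the tube, belongs to $\mathcal M$. Flattening its coefficients shows that a positive multiple of $\hat E$ is the closed-loop field of a smooth feedback law on $\mathbb R^n$.

First take $E=f(v)$, with $v$ a nowhere-zero field on $Z$. The spherical component of $\hat E$ is nonzero where $r\le2$, and its $y$-component is negative elsewhere. So the segment from $\hat E$ to $-y\,\partial_y=-x$ avoids zero, and the homotopy condition holds.

Next, if $A$ is stabilizable, let $E$ be the globally stabilizing field of Theorem 1. Along $\hat E$, the function $r$ is nondecreasing. While $r\le1$, the projection to $X_+$ moves forward along a trajectory of $E$, and afterward $y$ is nonincreasing. Hence the origin is Lyapunov stable. Trajectories in $X_+$ converge to it, and all others eventually satisfy $\dot y=-y$. These properties of forward orbits are unchanged on passing to a positive multiple of $\hat E$, so the origin is stabilizable. ∎
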